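# A (27/40 − ε)-Approximation Algorithm for the Multiple Knapsack Problem with Assignment Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multiple knapsack problem with assignment restrictions (MKAR), weighted items are packed into knapsacks of given capacities, and each item may enter only some of the knapsacks. The goal is to maximize the assigned weight. Dawande, Kalagnanam, Keskinocak, Ravi and Salman gave 1/2-approximation algorithms, and later work on generalized assignment raised the ratio to slightly above $1-1/e\approx0.632$. For every fixed $\varepsilon>0$ we give a deterministic polynomial-time algorithm with ratio $27/40-\varepsilon=0.675-\varepsilon$. The exponent of the running time depends on $\varepsilon$. The algorithm combines LP rounding with a local search whose potential is chosen from the LP solution. The guarantee also holds when the weight of an item depends on the knapsack.

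Keywords: multiple knapsack, generalized assignment, approximation algorithms, local search.

## 1 Introduction

An instance of MKAR consists of $n$ items with positive rational weights $w_j$, $m$ knapsacks with positive rational capacities $c_i$, and a set of *admissible* pairs $(i,j)$. An assignment places each item in at most one knapsack, uses only admissible pairs, and respects the capacities. We seek an assignment of maximum total weight, and write OPT for that weight.

Dawande et al. [DKK+98] studied the problem in connection with inventory matching in steel production. They proved strong NP-hardness, gave 1/2-approximation algorithms, and asked whether 1/2 can be improved.

The improvements came through the generalized assignment problem (GAP), which contains MKAR. Nutov, Beniaminy and Yuster [NBY06] obtained $1-1/e$ when profits do not depend on the knapsack. Fleischer et al. [FGMS11] obtained $1-1/e-\varepsilon$ for all of GAP. Feige and Vondrák [FV06] exceeded $1-1/e$ by a very small constant. Their ratio is reported as the best one for GAP in [Vis26], and we know of no better published ratio for general MKAR.

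More is known in special cases. Aerts, Korst and Spieksma [AKS03] obtained 2/3 for capacities equal to two and weights in $\{1,2\}$. Miyazaki, Morimoto and Okabe [MMO15] treated items that are small relative to the capacities. We obtain a ratio above 2/3 with no restriction on the weights, the capacities or the admissible pairs.

Section 1.1 fixes notation and Section 1.2 outlines the result. Sections 2 and 3 describe a rounding algorithm and a local search, which Section 4 combines. Section 5 lists open questions. The proofs are in the Appendix.

### 1.1 Preliminaries

We allow the weight $w_{ij}$ of item $j$ to depend on the knapsack $i$. This is GAP with profits equal to weights, and MKAR is the case $w_{ij}=w_j$. Pairs with $w_{ij}>c_i$ are discarded, so the largest weight satisfies $w_{\max}\le \mathrm{OPT}$. The *size* of item $j$ at knapsack $i$ is $s_{ij}=w_{ij}/c_i\in(0,1]$.

Fix a knapsack. For a collection $S$ of items, $s(S)$ is its total size, and $S$ *fits* if $s(S)\le1$. Let $f(S)$ be the largest size of a subcollection that fits, and let $\mathrm{loss}(S)=s(S)-f(S)$. Adding an item never decreases the loss.

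Define three functions of a size $s\in[0,1]$:

$$\eta(s)=\begin{cases}s^2,&s\le\frac12,\\ \min\{s,\frac34\}-(1-s)^2,&s>\frac12,\end{cases}\qquad v(s)=\begin{cases}\min\{s,\frac13\},&s\le\frac12,\\ \min\{s-\frac13,\frac13\},&s>\frac12,\end{cases}$$

$$\zeta(s)=\begin{cases}0,&s\le\frac14,\\ v(s)-\frac7{81},&s>\frac14.\end{cases}$$

We extend them additively to collections and linearly to fractional vectors. For example, $\eta(x_i)=\sum_j\eta(s_{ij})x_{ij}$.

The function $\eta$ is nondecreasing, with $\eta(s)\le s$ everywhere and $\eta(s)\ge s^2$ for $s\le3/4$. On $[1/2,1]$ it is concave, and $\eta(s)\ge s-1/4\ge s/2$ there. If $S$ fits and its largest size is $X$, then

$$\eta(S)\le\min\{X,3/4\}.\tag{1}$$

Indeed, for $X\le1/2$ the squares of the sizes sum to at most $X$. For $X>1/2$ the squares of the other sizes sum to at most $(1-X)^2$.

Write $M_i(>t)$ for the *mass* $\sum_{j:s_{ij}>t}x_{ij}$, and define $M_i(\ge t)$ likewise. Let $P$ be the polytope of vectors $x\ge0$, indexed by admissible pairs, with

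$$\sum_i x_{ij}\le1,\qquad s(x_i)\le1,\qquad M_i(>\tfrac12)\le1,\qquad M_i(\ge t)+M_i(>1-t)\le2.$$

The last constraint is imposed for each size $t\in(0.5,0.55)$ occurring at knapsack $i$. Every assignment lies in $P$: a knapsack holds at most two items larger than $1-t$, and only one if it holds an item of size at least $t$. Finally, put

$$w(x)=\sum_i c_i\,s(x_i),\qquad \Lambda_i(x)=\max\Big\{\frac{s(x_i)+\eta(x_i)}2,\ \zeta(x_i)\Big\},\qquad \Lambda(x)=\sum_i c_i\Lambda_i(x).$$

### 1.2 Summary of Results

Our main result, Theorem 7, is a deterministic $(27/40-\varepsilon)$-approximation that runs in polynomial time for each fixed $\varepsilon>0$. Apart from errors of order $\varepsilon\,\mathrm{OPT}$, the argument has three steps.

1. Rounding any $x\in P$ gives an assignment of weight $V$ with $2V+3\Lambda(x)\ge\frac{27}8w(x)$.
2. A local search guided by $x$ gives an assignment of weight $U$ and an affine function $F$. They satisfy $F(x)\ge\Lambda(x)$ and $U\ge F(x^*)$, where $x^*$ is an optimal assignment.
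3. Regret minimization finds an $x$ at which $3F-\frac{27}8w$ is no larger than at $x^*$. Then $2V+3U\ge\frac{27}8\mathrm{OPT}$.

Several ingredients are borrowed. The slots in the rounding are those of Shmoys and Tardos [ST93]. Local search on an auxiliary potential follows [KMSV98, FW14]. Comparing a local optimum with an optimum through short exchanges is familiar from submodular matching [LSV10]; see also [CRS+26]. We cut our exchanges by shifting, as in [Bak94]. The outer loop is a form of round-or-cut [CFLP00]. Our contribution is the rounding inequality in step 1, together with two potentials whose guarantees complement it.

## 2 LP Rounding

The algorithm first removes some mass from items slightly larger than half the capacity. It then applies the construction of [ST93].

**Algorithm Round** (input $x\in P$)

(1) *Thinning.* For each knapsack $i$, repeat the following. Let $t$ be the largest size in $(0.5,0.55)$ with positive mass. Stop if there is none, or if $M_i(>1-t)\le1$. Otherwise decrease one entry of size $t$ until it is zero or $M_i(>1-t)=1$. Call the final vector $x'$.

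(2) At each knapsack, list the mass of $x'$ by nonincreasing size and cut it into consecutive *slots* of mass one. The last slot may be partial. This defines a fractional matching between items and slots.

(3) Write the fractional matching as a convex combination of polynomially many matchings. For each matching, pack every knapsack from its matched items to within a factor $1-\varepsilon$ of the best possible [IK75]. Return the best assignment.

Fix a knapsack $i$, and draw a matching from the convex combination. The resulting *pattern* $S=(s_1,s_2,\dots)$ lists the sizes matched to the slots of $i$, with zero for an unmatched slot. Let $b_r$ be the smallest size in slot $r$ if that slot is full, and zero otherwise. Full slots are always matched, so

$$s_r\ge b_r\ge s_{r+1},\qquad \beta:=\sum_rb_r\le s(x'_i)\le1.$$

The constraints of $P$ give $s_2\le1/2$. Thinning ensures that $s_1+s_2\le1$ whenever $s_1<0.55$. Our goal is the inequality

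$$16\,\mathbb E f(S)+24\Lambda_i(x)\ge27\,s(x_i).\tag{2}$$

If $\beta=1$, every pattern has size exactly one and (2) is immediate. We therefore assume $\beta<1$ in Lemmas 1–3.

**Definition 2.1** *Let*

$$\Phi(S)=16\,\mathrm{loss}(S)-s(S)-12\eta(S),\qquad \mu=\frac{\beta+12\sum_r\eta(b_r)}{1-\beta}.$$

*A pattern is safe if $\Phi(S)\le\mu(s(S)-1)$.*

**Lemma 1** *A pattern that is not safe has $s_1<3/8$ and $s_3>5/16$.*

The next lemma pays for the mass removed by thinning.

**Lemma 2** *Inequality (2) holds if $x_i'\ne x_i$, and also if every pattern is safe.*

In the remaining case, some pattern begins with three sizes close to 1/3. This is where $\zeta$ is used.

**Lemma 3** *Inequality (2) holds if $x'_i=x_i$ and some pattern is not safe.*

**Theorem 4** *For $x\in P$, Algorithm Round runs in polynomial time and returns an assignment of weight $V$ with*

$$2V+3\Lambda(x)\ge\tfrac{27}8w(x)-2\varepsilon\,\mathrm{OPT}.$$

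## 3 Local Search

Let $\varepsilon=1/k$ for an integer $k\ge4$, and let $0<\delta\le1/4$ be rational. Put

$$D=\lceil1/\delta\rceil,\qquad K=kD^k,\qquad \delta'=\varepsilon^2/K.$$

In this section we assume that no size lies in $(\delta',\delta]$. Section 4 removes this assumption. An item is *coarse* at a knapsack if its size there exceeds $\delta$, and *fine* otherwise.

Given $x\in P$, knapsack $i$ has *type 1* if $\Lambda_i(x)=(s(x_i)+\eta(x_i))/2$, and *type 2* otherwise. A *state* gives every knapsack a *holding* and every type 1 knapsack a *pool*, as described below. It uses only admissible pairs, and each item appears at most once. A state may exceed the capacities.

### 3.1 Knapsacks of Type 1

Let $\ell$ be the contribution of the fine items to $s(x_i)$, and put $r(z)=\min\{z,1-\ell\}$. A holding is a set $H$ of coarse items that fits. If $X$ is its largest size (zero for the empty set), define

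$$\psi(H)=\tfrac12\big(r(X)+r(s(H))\big),\qquad \mathrm{val}(H)=r(s(H)).$$

A pool is any set of fine items. A pool of total size $L$ has potential $G(L)=\int_0^L\kappa(z)\,dz$. Here $\kappa$ equals one on $[0,\ell]$, falls linearly to zero on $[\ell,\ell+\varepsilon]$, and is zero afterwards.

### 3.2 Knapsacks of Type 2

A holding has two *anchor* positions and one *extra* position. Each is empty or contains an item of size above 1/4. If the extra position is occupied, the whole holding must fit. Otherwise the two anchors need not fit together.

An anchor is *heavy* if its size exceeds 1/3. Let $\pi(H)$ be $0$, $1/27$ or $3/27$ when there are zero, one or two heavy anchors, respectively. For anchor sizes $a_1,a_2$ and extra size $e$, with zero for an empty position, define

$$\psi(H)=v(a_1)+v(a_2)+\tfrac13v(e)-\pi(H),\qquad \mathrm{val}(H)=v(H).$$

The penalty $\pi$ rewards keeping an anchor of size at most 1/3. Such an anchor fits together with the two smaller items of any triple that fits.

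### 3.3 The Algorithm

The potential of a state is $\Psi=\sum_ic_i(\psi_i(H_i)+G_i(L_i))$, where $G_i=0$ for type 2.

**Algorithm Search** (input $x\in P$)

(1) Start with the empty state.

(2) While changing the positions of at most $2DK$ items can produce a state that raises $\Psi$ by more than $\varepsilon w_{\max}/(2n+3m)$, make such a change.

(3) In each knapsack, pack a heaviest subset of the holding that fits. Then add pool items while they fit.

The analysis splits the passage from a holding to an optimal packing into steps, any subset of which can be performed together.

**Lemma 5** *Let $H$ be a holding. Let $O$ be a set of coarse items that fits, regarded as copies distinct from the items of $H$. There is a set of nodes, one for each item of $H$ and at most three more, with the following properties. Each node has a real gain and takes a subset of $O$, and these subsets are disjoint.*

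*(a) For every set $J$ of nodes there is a holding $H_J$ such that $\psi(H_J)-\psi(H)$ is at least the total gain of $J$. It uses only items taken by $J$ and items of $H$ whose nodes are outside $J$.*

*(b) The total gain of all nodes, plus $\mathrm{val}(H)$, is at least $\frac12\big(\eta(O)-\ell^2+(1-\ell)s(O)\big)$ for type 1, and at least $\zeta(O)$ for type 2.*

**Theorem 6** *Fix $\varepsilon$ and $\delta$ as above, and suppose that no size lies in $(\delta',\delta]$. Given $x\in P$, Algorithm Search yields in polynomial time an assignment of weight $U$ and an affine function $F$ such that*

$$F(x)\ge\Lambda(x),\qquad U\ge F(x^*)-13\varepsilon\,\mathrm{OPT}$$

*for every optimal assignment $x^*$. The coefficient of each pair $(i,j)$ in $F$ lies in $[0,\frac32w_{ij}]$.*

## 4 Maximizing Assigned Weight

Theorem 4 concerns a fractional point, while Theorem 6 compares with the unknown optimum. We connect them through a standard regret bound [Sha12, Section 2]. Let $\gamma>0$, let $z^1,\dots,z^T$ be any vectors, and let

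$$x^t=\arg\min_{y\in P}\Big(\sum_{\tau<t}\langle z^\tau,y\rangle+\frac{\|y\|^2}{2\gamma}\Big).\tag{3}$$

Then every $u\in P$ satisfies

$$\sum_{t=1}^T\langle z^t,x^t-u\rangle\le\frac{\|u\|^2}{2\gamma}+\gamma\sum_{t=1}^T\|z^t\|^2.\tag{4}$$

Problem (3) is a convex quadratic program, so it can be solved exactly in polynomial time [KTK80].

**Algorithm Round-and-Search**

Let $\varepsilon=1/k$ and $\delta_0=1/4$, and let $\delta_{q+1}$ be the value $\delta'$ that Section 3 associates with $\delta_q$. For each $q=0,\dots,k-1$, start from the original instance and do the following.

(1) Delete the admissible pairs whose size lies in $(\delta_{q+1},\delta_q]$. Skip this $q$ if no pair remains.

(2) Put $\gamma=\varepsilon/(16mn\,w_{\max})$ and $T=8mn^2k^2$. For $t=1,\dots,T$:

(2.a) Compute $x^t$ by (3). Run Round and Search on $x^t$, and let $F_t$ be the function from Theorem 6.

(2.b) Let $z^t$ be the gradient of $3F_t-\frac{27}8w$, with each entry rounded toward zero to a multiple of $\varepsilon w_{\max}/n$.

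Return the heaviest assignment found.

**Theorem 7** *For every fixed integer $k\ge4$ and $\varepsilon=1/k$, Algorithm Round-and-Search runs in deterministic polynomial time and assigns weight at least $(27/40-10\varepsilon)\,\mathrm{OPT}$. Hence, for every fixed $\varepsilon>0$, MKAR has a $(27/40-\varepsilon)$-approximation algorithm, even when weights depend on the knapsack.*

## 5 Conclusions

We have shown that MKAR can be approximated within any constant below 0.675. The exponent of the running time grows extremely fast with $1/\varepsilon$, so the algorithm is not practical. A fast algorithm with ratio above 2/3 would be of interest.

The inequalities behind Lemmas 1 and 3 are tight in the limit for four sizes near 1/4 and three sizes near 1/3, respectively. We do not know whether the analysis of the whole algorithm is tight, or whether ratio 3/4 is attainable.

## 6 Appendix

The first three proofs share a reduction. If a pattern $S$ does not fit, its *core* $C$ is its shortest prefix with the same loss. Then $1<s(C)\le s(S)$ and $\Phi(S)\le\Phi(C)$. Put $h=1-f(C)$.

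*Every size in $C$ exceeds $h$.* To see this, note that the last item of $C$ strictly increases the loss. It therefore cannot be added to a best packing of the earlier items, and that packing has size at most $1-h$.

Let $C^-$ be $C$ without its first item. Since $s_{r+1}\le b_r$, we have $s(C^-)\le\beta<1$.

**Proof of Lemma 1** If $S$ fits, then

$$\Phi(S)\le-\beta-12\sum_r\eta(b_r)=\mu(\beta-1)\le\mu(s(S)-1).$$

Otherwise let $C$ be its core, $X=s_1$, and $q=(1-s(C^-))/X\in(0,1)$. Then

$$s(C)-1=(1-q)X,\qquad \mathrm{loss}(C)=(1-q)X+h,\qquad h\le qX.$$

Also $\mu\ge(s(C^-)+12\eta(C^-))/(qX)$. Substituting this bound into $\Phi(C)\le\mu(s(C)-1)$ and multiplying by $q$ shows that $S$ is safe provided

$$16q\,\mathrm{loss}(C)\le1+12\eta(C^-)+12q\eta(X).\tag{5}$$

*Case 1: $h\le1/4$.* The sizes in $C^-$ lie in $(h,1/2]$, so $\eta(C^-)\ge h(1-qX)$. It suffices to show that

$$E(h):=16q\big((1-q)X+h\big)-12h(1-qX)-12q\eta(X)\le1.$$

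As $E$ is affine, we check it at $h=0$ and at $h=\min\{qX,1/4\}$.

Maximizing over $q$ gives $E(0)\le(4X-3\eta(X))^2/(4X)$. For $X\le1/2$ we have $4X-3X^2\le\frac{16}9\sqrt X$. For $X\ge1/2$ we have $4X-3\eta(X)\le X+\frac34\le2\sqrt X$. Hence $E(0)\le1$.

If $h=qX\le1/4$, then $q\eta(X)\ge h\min\{X,1/2\}\ge h^2$. So $E(h)\le16h-12h(1-h)-12h^2=4h\le1$.

If $qX\ge1/4$, maximizing over $q$ gives

$$E(1/4)\le\frac{(19X+4-12\eta(X))^2}{64X}-3.$$

We thus need $19X+4-12\eta(X)\le16\sqrt X$ on $[1/4,1]$. For $X\ge1/2$ the left side is at most $7X+7\le16\sqrt X$. For $X\le1/2$ put $u=\sqrt X\ge1/2$. The right side minus the left side is $(2u-1)(6u^3+3u^2-8u+4)$, and the cubic is at least $6u^2-8u+4>0$.

*Case 2: $h>1/4$.* All sizes in $C$ exceed $1/4$, and $s(C^-)\le f(C)<3/4$. So $C$ has two or three items.

Suppose $C=(X,Y)$. The loss is $Y\le1/2$. Thinning forces $X\ge0.55$, so $\eta(X)>1/3$. Then $q(16Y-12\eta(X))\le16Y-4\le1+12Y^2$, which is (5).

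Suppose $C=(X,Y,Z)$ with $X>1/2$, and put $\sigma=Y+Z$. Since $X+Z>3/4>f(C)$, we have $X+Z>1$ and hence $X>1-\sigma/2$. The loss is at most $\sigma$, so

$$16q\,\mathrm{loss}(C)\le\frac{32\sigma(1-\sigma)}{2-\sigma}\le16(6-4\sqrt2)<5.5.$$

The right side of (5) is at least $1+6\sigma^2+6(1-\sigma)\ge5.5$.

Finally, suppose $C=(X,Y,Z)$ with $X\le1/2$. The loss is $Z$. Since $qX+Y+Z=1$, the right side of (5) is at least $1+12((qX)^2+Y^2+Z^2)\ge5$. So (5) can fail only if $qZ>5/16$, which requires $Z>5/16$.

We also have $qZ\le(1-X)/2$. This is clear if $Z\le(1-X)/2$. Otherwise it follows from $qZ\le Z(1-2Z)/X$, because $z(1-2z)$ decreases for $z\ge1/4$. Hence failure also requires $X<3/8$. □

**Proof of Lemma 2** Let $\Theta=15s(x_i-x_i')-12\eta(x_i-x_i')$. We have $\mathbb Es(S)=s(x_i')$ and $\mathbb E\eta(S)=\eta(x'_i)$, so

$$16\,\mathbb Ef(S)+12\big(s(x_i)+\eta(x_i)\big)-27s(x_i)=-\mathbb E\Phi(S)-\Theta.$$

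It suffices to prove $\mathbb E\Phi(S)+\Theta\le0$. This is immediate if $x'_i=x_i$ and all patterns are safe.

Suppose that thinning removed mass $d>0$. Let $t$ be the last size it decreased, and let $p=M_i(\ge0.55)$. After thinning, $M_i(>1-t)\ge1$, so $b_1>0.45$. Before thinning, $M_i(\ge t)\ge p+d$ and $M_i(>1-t)\ge1+d$. The last constraint of $P$ therefore gives

$$p+2d\le1.\tag{6}$$

Each removed size $X$ satisfies $15X-12\eta(X)=12-21X+12X^2\le4.5$. Hence $\Theta\le4.5d\le9s(x_i-x_i')$.

Since $b_1>0.45$, all patterns are safe by Lemma 1. If $\mu\ge9$, then

$$\mathbb E\Phi(S)\le\mu(s(x'_i)-1)\le-9s(x_i-x'_i),$$

and we are done.

Assume now $\mu<9$, that is, $10\beta+12\sum_r\eta(b_r)<9$. For a pattern or a core, put $Y=\sum_{r\ge3}s_r$. From $b_1>0.45$ and $b_r\ge s_{r+1}$ we get

$$10Y+12\sum_{r\ge3}s_r^2<2.07.\tag{7}$$

*Claim 1: If $s_1<0.55$, then $\Phi(S)\le-2.25$.*

If $S$ fits, then $\Phi(S)\le-0.45-12(0.45)^2<-2.25$. Otherwise pass to the core. Its first two items fit together, so it has at least three items, and $Z:=s_1+s_2\le1-h$. Also $h<Y$ and $\sum_{r\ge3}s_r^2\ge hY$. By (7), $Y<0.207$ and $h<0.172$. Using $\eta(s_1)+\eta(s_2)\ge Z^2/2$,

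$$\begin{aligned}\Phi(C)&\le15Z-6Z^2-16(1-h)+Y(15-12h)\\&\le-(1-h)-6(1-h)^2+0.207(15-12h)\\&=-3.895+10.516h-6h^2<-2.25.\end{aligned}$$

*Claim 2: If $s_1\ge0.55$, then $\Phi(S)\le0$.*

Note that $15s_2-12s_2^2\le4.5$. If $s_1+Y\le1$, the loss is at most $s_2$, and $\Phi(S)\le4.5-0.55-12\eta(0.55)<0$. Otherwise $s_1>3/4$ by (7). The loss is at most $s_2+Y$, and $\Phi(S)\le4.5+15Y-0.75-12\eta(3/4)<0$.

Since $\Pr[s_1\ge0.55]=p$, the two claims and (6) give $\mathbb E\Phi(S)+\Theta\le-2.25(1-p)+4.5d\le0$. □

**Proof of Lemma 3** By Lemma 1, $b_1<3/8$ and $b_2>5/16$. So every pattern has $5/16<s_2<3/8$. Define

$$\chi=9.75\,\eta+4.5\,\zeta,\qquad \Gamma(S)=16\,\mathrm{loss}(S)+1.25-\chi(S).$$

Average the two terms defining $\Lambda_i$ with weights $13/16$ and $3/16$. This gives $24\Lambda_i(x)\ge9.75s(x_i)+\chi(x_i)$. As $s(x_i)\le1$, inequality (2) follows once $\mathbb E\Gamma(S)\le0$.

Let $y=\sum_{r\ge3}b_r$, and set

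$$\nu=\begin{cases}7.1,&y\le0.15,\\11.6,&0.15<y\le5/24,\\16,&y>5/24.\end{cases}$$

We show that $\Gamma(S)\le\nu(s(S)-1)$ for every pattern. Taking expectations then finishes the proof.

We have $\chi\ge0$ everywhere, and $\chi\ge1.969$ on $(5/16,1]$. If $S$ fits, then $s(S)\ge5/8+y$ gives

$$\Gamma(S)\le-2.688\le-\nu(3/8-y)\le\nu(s(S)-1).$$

If $S$ does not fit, it suffices to treat its core $C$. Put $\lambda=16-\nu$ and $\rho(s)=\lambda s-\chi(s)$. The required inequality is

$$\rho(C)-\lambda+16h+1.25\le0.\tag{8}$$

The table gives upper bounds on $\rho$. On $[0,1/2]$ they come from maximizing quadratics. On $(1/2,1]$ the function $\rho$ is convex, so they come from the endpoints.

| Range of $s$ | $\lambda=8.9$ | $\lambda=4.4$ |
|---|---|---|
| $[0,1/4]$ | 1.616 | 0.497 |
| $(1/4,5/16]$ | 0.880 | 0 |
| $(5/16,3/8]$ | 0.856 | −0.594 |
| $(3/8,1/2]$ | 0.920 | −0.594 |
| $(1/2,5/8]$ | 1.652 | −0.594 |
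| $(5/8,1]$ | 0.477 | −0.594 |

*Case 1: $C$ has at least four items.* Then $h<s_4\le y$ and $\sum_{r\ge4}\rho(s_r)\le\lambda y-9.75h^2$. The function $16h-9.75h^2$ increases on $[0,5/24]$.

For $\nu=7.1$, the left side of (8) is at most

$$1.652+0.856+1.616-8.9(0.85)+16(0.15)-9.75(0.15)^2+1.25<0.$$

For $\nu=11.6$, it is at most

$$-2(0.594)+0.497-4.4\cdot\tfrac{19}{24}+16\cdot\tfrac5{24}-9.75\big(\tfrac5{24}\big)^2+1.25<0.$$

For $\nu=16$, the fact that $C^-$ fits gives $1-h>5/16+2h$, so $h<11/48$. The left side of (8) is at most $-3.938-19.5h^2+16h+1.25<0$.

*Case 2: $C$ has at most three items.* Since $s(C)>1$, it is enough to treat $\nu=7.1$. Then (8) reads $\rho(C)+16h\le7.65$.

If $h\le0.22$, the left side is at most $1.652+0.856+1.616+3.52<7.65$. Assume from now on that $h>0.22$.

Suppose $s_1>1/2$. Then $s_1+s_2>13/16>f(C)$, so $s_1+s_2>1$ and $s_1>5/8$. Hence $\rho(s_1)+\rho(s_2)\le1.333$. The remaining terms are bounded as follows.

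- With two items, $h<3/8$, and they total at most $6$.
- With three items and $s_3\le1/4$, we have $h<1/4$, and they total at most $5.616$.
- With three items and $s_3>1/4$, the inequality $1-h\ge s_2+s_3>2h$ gives $h<1/3$, and they total at most $6.214$.

In each case (8) holds.

Suppose $s_1\le1/2$, so that $C$ has three items. If $h\le1/4$, the left side is at most $0.920+0.856+1.616+4<7.65$. Otherwise all three sizes exceed $1/4$, the loss is $s_3$, and $s_1>1/3$. We then have $\eta(C)\ge1/3$ and $\zeta(C)\ge\frac13+2\min\{s_3,\frac13\}-\frac7{27}$. Therefore

$$\Gamma(C)\le16s_3-9\min\{s_3,\tfrac13\}-\tfrac73\le16\max\{s_3-\tfrac13,0\}\le\tfrac{16}3(s(C)-1)\le\nu(s(C)-1).\qquad\square$$

**Proof of Theorem 4** Each thinning step zeroes an entry or is the last step at its knapsack. The decomposition exists and can be computed in polynomial time, because the bipartite matching polytope is integral.

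By Lemmas 2 and 3, (2) holds at every knapsack. Multiply it by $c_i/8$ and sum over $i$. The quantity $\sum_ic_i\,\mathbb Ef(S_i)$ is at most OPT, and $V$ is at least $1-\varepsilon$ times this quantity. The theorem follows. □

**Proof of Lemma 5** *Type 1.* If $H$ is empty, use one node that takes $O$ and has gain $\psi(O)$.

Otherwise choose a largest item of $H$, of size $X$. Its node takes $O$ and has gain $\psi(O)-\psi(H)$. The node of any other item, of size $z$, takes nothing and has gain

$$-\frac z2\cdot\frac{r(s(H))-r(X)}{s(H)-X}\le0.$$

If $J$ contains the node that takes $O$, let $H_J=O$. Otherwise delete from $H$ the items whose nodes are in $J$. Property (a) then follows from the concavity of $r$.

The gains sum to $\psi(O)-\mathrm{val}(H)$. For $z\in[0,1]$ we have both $r(z)\ge(1-\ell)z$ and $r(z)\ge\min\{z,3/4\}-\ell^2$. Together with (1), these give (b).

*Type 2.* Ignore the items of $O$ of size at most $1/4$. At most three remain. Use one node for each of the three positions.

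Every node discards the old extra item. The node of an anchor also replaces that anchor by a prescribed item of $O$, or by nothing. The first anchor's node may in addition install a new extra item, which stays whatever other nodes are applied.

The extra node has gain $-v(e)/3$. The node of anchor $u\in\{1,2\}$ has gain

$$v(\text{new anchor})-v(a_u)+\tfrac13v(\text{new extra installed by this node})-\tfrac13v(e)-\pi_u.$$

Property (a) holds if, for every $J$, the result is a holding and $\pi$ increases by at most the sum of the numbers $\pi_u$ in $J$. The old items contribute exactly $-\mathrm{val}(H)$ to the total gain.

If $O$ has at most two items, give them to different anchors. Set $\pi_u=2/27$ for a node that takes an item, and $\pi_u=0$ otherwise. One new anchor raises $\pi$ by at most $2/27$, which gives (a). Since $2/27\le7/81$, (b) holds.

Now let $O$ have sizes $o_1\ge o_2\ge o_3$. Then $o_3\le1/3$ and $o_2+o_3\le2/3$. Number the old anchors so that $a_1\ge a_2$. The first node takes $o_3$ as its new anchor, and the second takes $o_1$. The remaining choices are as follows.

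| Heavy old anchors | New extra of the first node | $\pi_1$ | $\pi_2$ |
|---|---|---|---|
| none | $o_2$ | $0$ | $1/27$ |
| only the first | $o_2$ | $-1/27$ | $2/27$ |
| both | none | $-2/27$ | $0$ |

A result containing the new extra is either $O$, or $\{o_2,o_3,a_2\}$ with $a_2\le1/3$. Both fit. The bounds on the increase of $\pi$ hold for every $J$ when $o_1$ is heavy, and hence also when it is not. This proves (a).

The total gain plus $\mathrm{val}(H)$ is at least

$$v(o_1)+v(o_3)+\min\big\{\tfrac13v(o_2)-\tfrac1{27},\ \tfrac2{27}\big\}\ge v(O)-\tfrac7{27}=\zeta(O),$$

where we used $v(o_2)\le1/3$. □

**Proof of Theorem 6** The potential starts at zero and never exceeds $nw_{\max}$, so the number of changes is polynomial. Each is found by enumeration, since $DK$ is a constant. Consider the final state.

*The function $F$.* Let $F=\sum_ic_iF_i$, with $F_i(y)=\zeta(y_i)$ for type 2. For type 1, let $\kappa_i=\kappa(L_i)$, and write $s^{\rm c}$ and $s^{\rm f}$ for the total coarse and fine sizes. Put

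$$F_i(y)=\tfrac12\big(\eta(y_i)-\ell^2+(1-\ell)s^{\rm c}(y_i)\big)+\kappa_is^{\rm f}(y_i)+(1-\kappa_i)\ell.$$

The coefficient bound is clear. Since $s^{\rm f}(x_i)=\ell$ and $s^{\rm c}(x_i)+\ell\le1$, we get $F_i(x)\ge(s(x_i)+\eta(x_i))/2$. Hence $F(x)\ge\Lambda(x)$.

*The packed weight.* Put $R_i=\mathrm{val}(H_i)+\min\{L_i,\ell+\varepsilon\}$ for type 1 and $R_i=\mathrm{val}(H_i)$ for type 2. Let $R=\sum_ic_iR_i$.

A type 1 knapsack packs size at least $\min\{s(H_i)+L_i,1-\varepsilon\}$, while $R_i\le\min\{s(H_i)+L_i,1+\varepsilon\}$.

A type 2 knapsack packs size at least $v(H_i)$. This is clear if the holding fits. Otherwise the holding consists of two anchors, the larger of size $X>1/2$, and $v(H_i)\le(X-\frac13)+\frac13=X$. Thus

$$U\ge(1-2\varepsilon)R.\tag{9}$$

*The exchange graph.* Let $O_i$ be the contents of knapsack $i$ in $x^*$. Take the nodes of Lemma 5 for $H_i$ and the coarse part of $O_i$. For type 1, add two kinds of *pool nodes*:

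- for each pool item $j$, a node that removes it and has gain $-\kappa_is_{ij}$;
- for each fine item $j\in O_i$, a node that takes a copy of it into the pool and has gain $\kappa_is_{ij}$.

There are at most $2n+3m$ nodes. Checking the three ranges in the definition of $\kappa$ shows that

$$\kappa_i(s^{\rm f}(O_i)-L_i)+\min\{L_i,\ell+\varepsilon\}\ge\kappa_is^{\rm f}(O_i)+(1-\kappa_i)\ell.$$

Fine items contribute at most $\varepsilon s(O_i)$ to $\eta(O_i)$. Multiply the gains at knapsack $i$ by $c_i$. By Lemma 5(b), the total gain is then at least

$$F(x^*)-R-\varepsilon\,\mathrm{OPT}.\tag{10}$$

If item $j$ is in the state and some node takes its copy, draw an arc from the node of $j$ to that node. Give the arc the weight that $j$ has in $x^*$. Out-degrees are at most one, in-degrees are at most $D$, and the arcs weigh at most OPT in total. The cycles, including loops, are disjoint.

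*Cutting the graph.* Cut a lightest arc of every cycle longer than $k$. Define the depth of a node as its distance to a remaining cycle or to a node with no outgoing arc. For the cheapest residue modulo $k$, cut all arcs that leave nodes of positive depth with that residue.

The cut arcs weigh at most $2\varepsilon\,\mathrm{OPT}$. Each remaining component consists of at most $k$ trees of height less than $k$. So it has at most $K$ nodes.

*The move of a component.* Apply the nodes of the component at every knapsack, using Lemma 5(a) for the holdings. Then delete each taken copy whose arc was cut.

For every other taken copy, the original item was either absent from the state or has just been removed, because its node is in the same component. Holdings remain holdings when items are deleted. The result is therefore a state, and it differs from the final state in at most $2DK$ items.

Deleting an item lowers $\Psi$ by at most its weight. So the deletions cost at most $2\varepsilon\,\mathrm{OPT}$ over all components.

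It remains to bound the error at the pools. Suppose a component adds and removes pool items of total size $z$ at knapsack $i$, with net change $\Delta$. Then $|\Delta|\le z\le K\delta'=\varepsilon^2$. Since $\kappa$ is $(1/\varepsilon)$-Lipschitz,

$$G(L_i+\Delta)-G(L_i)\ge\kappa_i\Delta-\frac{\Delta^2}{2\varepsilon}\ge\kappa_i\Delta-\varepsilon z.$$

There is no error if $L_i>\ell+2\varepsilon$, because $G$ is constant on the relevant range. Otherwise $L_i\le2R_i$. So the pool errors total at most $\varepsilon(2R+\mathrm{OPT})$.

*Summing.* By the stopping rule, the increases of $\Psi$ under these moves sum to at most $\varepsilon\,\mathrm{OPT}$. Combining this with (10) and the two error bounds gives

$$(1+2\varepsilon)R\ge F(x^*)-5\varepsilon\,\mathrm{OPT}.$$

By (9), $R\le2\,\mathrm{OPT}$. Hence $U\ge(1+2\varepsilon)R-4\varepsilon R\ge F(x^*)-13\varepsilon\,\mathrm{OPT}$. □

**Proof of Theorem 7** The $k$ intervals $(\delta_{q+1},\delta_q]$ are disjoint. For some $q$, Step (1) therefore reduces the optimum by at most an $\varepsilon$ fraction. Consider this $q$, and let OPT and $x^*$ refer to the reduced instance.

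Let $g_t=3F_t-\frac{27}8w$. The entries of $z^t$ have absolute value at most $4w_{\max}$, and $\|x^*\|^2\le n$. By (4) and the choice of $\gamma$ and $T$, some $t$ has $\langle z^t,x^t-x^*\rangle\le2\varepsilon w_{\max}$. Since $\|x^t-x^*\|_1\le2n$, the rounding of the gradient changes this inner product by at most $2\varepsilon w_{\max}$. Thus

$$g_t(x^t)\le g_t(x^*)+4\varepsilon\,\mathrm{OPT}.$$

Let $V$ and $U$ be the weights found by Round and Search in this iteration. Theorems 4 and 6 give

$$g_t(x^t)\ge-2V-2\varepsilon\,\mathrm{OPT},\qquad g_t(x^*)\le3U+39\varepsilon\,\mathrm{OPT}-\tfrac{27}8\mathrm{OPT}.$$

Hence $2V+3U\ge(27/8-45\varepsilon)\,\mathrm{OPT}$, and so $\max\{U,V\}\ge(27/40-9\varepsilon)\,\mathrm{OPT}$. Accounting for Step (1) gives the ratio $27/40-10\varepsilon$.

For fixed $k$, all the numbers $\delta_q$ are constants and the number of iterations is polynomial. The rounding in Step (2.b) keeps the encoding length of (3), and hence of $x^t$, polynomial throughout. So the algorithm runs in polynomial time. □
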